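# Prescribing the asymptotic variance of compactly supported wavelet regression estimators at rational points

Claude

*Autonomous unpublished manuscript*

**Abstract.** At resolution level $\tau$, the asymptotic variance of a linear wavelet regression estimator at $x$ contains the factor $\Phi(2^\tau x)$, where $\Phi$ is the periodized square of the scaling function. We determine all the values that $\Phi$ can take on finitely many periodic orbits of the doubling map, for compactly supported orthonormal wavelets of any finite smoothness in any dimension $d$. The only constraint is $\Phi(t)<2^d\Phi(2t)$. We also show that $\Phi-1$ can approximate any prescribed shape at small amplitude. We apply this to undersmoothed estimators, for weakly dependent data with bounded pair densities and a response transformation of bounded variation. The limit theorem stated by Allaoui, Bouzebda and Liu can be made to hold at any finite set of rational points, with any positive variance constant. For other wavelets, their confidence interval has any prescribed limiting coverage in $(0,1)$ at given non-dyadic rational points, or is asymptotically valid at every point.

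*Mathematics subject classification (2020):* 62G08, 62G20, 42C40, 60F05.

*Keywords and phrases:* Multivariate regression, scaling function, asymptotic variance, weak dependence, confidence intervals.

## 1. Introduction

A pointwise confidence interval for a regression function requires the constant in the asymptotic variance. For a convolution kernel, this constant involves only the $L^2$ norm of the kernel. For a wavelet projection, it also involves the position of the point relative to the dyadic grid.

Let $(X,Y)$ take values in $\mathbb R^d\times\mathbb R$, let $f$ be the density of $X$, and put
$$m(\varphi,x)=\mathbb E(\varphi(Y)\mid X=x),\qquad \sigma_\varphi^2(x)=\operatorname{Var}(\varphi(Y)\mid X=x).$$
For an orthonormal scaling function $\phi$, define
$$\Phi(t)=\Phi_\phi(t)=\sum_{k\in\mathbb Z^d}\phi(t-k)^2 .$$
Allaoui, Bouzebda and Liu [1, Theorem 4.1] state that, for regular compactly supported wavelets and weakly dependent data, the linear estimator at level $\tau$ satisfies
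$$\sqrt{n2^{-d\tau}}\,\big(\widehat m_n(\varphi,x)-m(\varphi,x)\big)\xrightarrow{\mathscr D}\mathscr N\Big(0,\ \Phi(0)\,\frac{\sigma^2_\varphi(x)}{f(x)}\Big).\tag{1.1}$$
They write $\Phi(0)$ as an integral. The factor that actually occurs is $\Phi(2^\tau x)$. It appears in [1, (6.13)] and is later replaced by $\Phi(0)$, which is legitimate when $x$ is dyadic.

The instability of the variance at non-dyadic points was pointed out by Antoniadis, Grégoire and McKeague [2]. The function $\Phi$ also governs the confidence bands of Giné and Nickl [8]. Its maximum was studied for spline wavelets by Giné, Güntürk and Madych [7], and by rigorous numerics for Daubechies wavelets and symlets by Bull [3].

These works start from a given wavelet. To see how far (1.1) can be retained or improved by choosing the wavelet, one must solve the inverse problem of which functions $\Phi$ occur. At a rational point, the orbit $2^jx$ modulo $\mathbb Z^d$ ends in a cycle, and only the values of $\Phi$ on that cycle matter. We solve the inverse problem completely on any finite union of cycles. The unnormalized factor $2^{dj}\Phi(2^jx)$ must increase strictly with $j$, and there is no other restriction. A second theorem controls $\Phi$ on the whole torus when it is close to $1$. We know of no published result that prescribes the variance in either sense.

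The proofs modify Shannon's filter on a thin set of frequencies, where we insert a finite tree of prescribed weights. The view of a filter as a system of weights on the tree of preimages is found in Conze and Raugi [4]. To reach compact support we use the density of polynomial loops (Pressley and Segal [12, §3.5]), which Lawton [9] applied to the approximation of univariate filters with prescribed zeros. We prove the multivariate version with parameters that we need.

Section 2 fixes the class of wavelets, and Section 3 describes the dependence condition and the estimator. Section 4 contains the results and their consequences for confidence intervals. Section 5 notes some limitations. The proofs are in Section 6 and the Appendix.

## 2. Wavelets and the variance function

We write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $|\cdot|$ for the maximum norm, $e(s)=\exp(2\pi\mathrm is)$, and $\widehat\phi(\xi)=\int\phi(x)e(-x\cdot\xi)\,dx$.

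For an integer $r\ge1$, let $\mathcal W_r$ be the class of real functions $\phi$ on $\mathbb R^d$ with the following properties.

**(W.1)** $\phi$ is compactly supported, of class $C^r$, and has integral $1$.

**(W.2)** Its integer translates form an orthonormal basis of the space $V_0$ of a dyadic multiresolution analysis $(V_j)$, which has $2^d-1$ compactly supported orthonormal wavelets of class $C^r$.

This is the setting of [1, Section 2]. As there, $\phi$ need not be a tensor product. The projection kernel $K(t,u)=\sum_k\phi(t-k)\phi(u-k)$ satisfies $\int K(t,u)^2du=\Phi(t)$. It reproduces polynomials of degree at most $r$ [10, Chapter 2]. In particular $\sum_k\phi(t-k)=1$, so $\Phi$ is a positive continuous function on $\mathbb T^d$. Its mean is $1$.

## 3. Statistical framework

### 3.1. Weak dependence notion

Let $(X_i,Y_i)_{i\in\mathbb Z}$ be strictly stationary, and let $\mathscr F_0$ be generated by the variables of index at most $0$. We need only the one-point coefficient [6]
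$$\widetilde\alpha(k)=\sup_{t\in\mathbb R^{d+1}}\mathbb E\,\big|\mathbb P((X_k,Y_k)\le t\mid\mathscr F_0)-\mathbb P((X_k,Y_k)\le t)\big| .$$
It is no larger than the coefficient used in [1].

### 3.2. Linear wavelet regression estimators

Given $\tau=\tau_n$, put $b=2^{-d\tau}$ and $\kappa(u)=K(2^\tau x,2^\tau u)$. The estimators are
$$\widehat f_n(x)=\frac1{nb}\sum_{i=1}^n\kappa(X_i),\qquad \widehat m_n(\varphi,x)=\frac{\sum_{i=1}^n\varphi(Y_i)\kappa(X_i)}{\sum_{i=1}^n\kappa(X_i)},$$
and $\widehat\sigma^2_n(x)=\widehat m_n(\varphi^2,x)-\widehat m_n(\varphi,x)^2$. Expressions with a zero denominator or a negative radicand may be defined arbitrarily.

## 4. Assumptions and main results

The two theorems concern the wavelets alone and hold for all $d\ge1$ and $r\ge1$. A finite set $E\subset\mathbb T^d$ satisfies $2E=E$ exactly when it is a union of cycles of the doubling map.

**THEOREM 4.1.** *Let $E\subset\mathbb T^d$ be finite with $2E=E$, and let $a:E\to\mathbb R$. There is $\phi\in\mathcal W_r$ with $\Phi=a$ on $E$ if and only if*
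$$a(t)<2^d\,a(2t)\qquad\text{for every }t\in E.\tag{4.1}$$
*In that case, for any $\varepsilon>0$, one may also require $\|\Phi-1\|_{L^1(\mathbb T^d)}<\varepsilon$.*

**REMARK 4.1.** Iterating (4.1) around a cycle shows that $a>0$. For $d=1$, the triple $(\Phi(0),\Phi(1/3),\Phi(2/3))$ ranges exactly over the positive triples whose last two entries have ratio in $(1/2,2)$. On a cycle of length $l\ge2$, the ratio of the largest value of $\Phi$ to the smallest is less than $2^{d(l-1)}$, and this bound is sharp.

**THEOREM 4.2.** *Let $P$ be a real trigonometric polynomial on $\mathbb T^d$ with mean zero, let $F\subset\mathbb T^d$ be finite, and let $\varepsilon>0$. For every sufficiently small $\rho>0$ there is $\phi\in\mathcal W_r$ such that*
$$\Phi=1+\rho(P+\Delta),\qquad\|\Delta\|_{C^r}\le\varepsilon,$$
*and $\Delta$ vanishes on $F$ together with its derivatives of order at most $r$.*

*In particular, every nonempty finite subset of $\mathbb T^d$ is the set of maximizers of $\Phi$ for some $\phi\in\mathcal W_r$ with $\|\Phi-1\|_\infty<\varepsilon$.*

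**REMARK 4.2.** The uniqueness of the maximizer in [3, Assumption 2.2] therefore does not follow from compact support and any finite degree of smoothness.

The statistical consequences use the following assumptions.

**(A.1)** $\sum_{k\ge1}\widetilde\alpha(k)^{1/2}<\infty$.

**(A.2)** The pairs $(X_0,X_k)$, $k\ge1$, have uniformly bounded densities.

**(A.3)** $\varphi$ has bounded variation on $\mathbb R$, and $\sigma_\varphi^2$ is positive and continuous.

**(A.4)** $f$ is positive, $f$ and $m(\varphi,\cdot)$ are of class $C^s$ for an integer $s\ge1$, and $r\ge\max(d,s)$.

**(A.5)** $\tau_n$ is nondecreasing and takes every large integer value, $n2^{-d\tau_n}\to\infty$, and $n2^{-(d+2s)\tau_n}\to0$.

**Comments on the assumptions.** Assumption (A.1) is weaker than the dependence condition of [1]. Assumption (A.3) is more restrictive than its counterpart there, but it covers conditional distribution functions and conditional moments of bounded responses. Both sets of assumptions allow independent observations with a Gaussian design and an independent uniform response. The next proposition, proved by a standard method, links the theorems to the estimator.

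**PROPOSITION 4.1.** *Assume (A.1)–(A.5) and let $\phi\in\mathcal W_r$. For every $x$, the estimators $\widehat f_n(x)$ and $\widehat\sigma_n^2(x)$ are consistent, and*
$$\Big(\frac{nb\,f(x)}{\sigma_\varphi^2(x)\,\Phi(2^\tau x)}\Big)^{1/2}\big(\widehat m_n(\varphi,x)-m(\varphi,x)\big)\xrightarrow{\mathscr D}\mathscr N(0,1).$$
*Hence (1.1) holds at $x$ if and only if $\Phi(2^jx)\to\Phi(0)$.*

**COROLLARY 4.1.** *Assume (A.1)–(A.5). Given finitely many points of $\mathbb Q^d$ and any $c>0$, there is $\phi\in\mathcal W_r$ with $\Phi(0)=c$ for which (1.1) holds at all these points.*

### 4.1. Confidence interval

Let $c_\alpha$ be the $(1-\alpha/2)$-quantile of the standard normal law. The interval proposed in [1, Section 4.1] has the form
$$I_n(x)=\Big[\widehat m_n(\varphi,x)\pm c_\alpha\Big(\frac{\Phi(0)\,\widehat\sigma_n^2(x)}{nb\,\widehat f_n(x)}\Big)^{1/2}\Big].$$
By Proposition 4.1, its coverage $\pi_n(x)=\mathbb P(m(\varphi,x)\in I_n(x))$ satisfies
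$$\pi_n(x)=\Lambda\big(\Phi(0)/\Phi(2^\tau x)\big)+o(1),\qquad \Lambda(u)=\mathbb P\big(|\mathscr N(0,1)|\le c_\alpha\sqrt u\big).\tag{4.2}$$
The next corollary shows that no positive coverage is guaranteed over $\mathcal W_r$. In particular, (1.1) is false in the generality in which it was stated.

**COROLLARY 4.2.** *Assume (A.1)–(A.5). Fix $\pi_0\in(0,1)$, $\varepsilon>0$ and finitely many non-dyadic points of $\mathbb Q^d$. There is $\phi\in\mathcal W_r$ such that:*

1. *$\pi_n(x)\to\pi_0$ at each of these points;*
2. *for almost every $x$ there is a set of levels, of density at least $1-\varepsilon$, such that $|\pi_n(x)-\pi_0|\le\varepsilon$ for all large $n$ with $\tau_n$ in that set.*

A different choice of wavelet makes the same interval valid everywhere.

**COROLLARY 4.3.** *Assume (A.1)–(A.5). Let $E\subset\mathbb T^d$ be finite with $0\in E=2E$, and let $\varepsilon>0$. There is $\phi\in\mathcal W_r$ such that, for every $x\in\mathbb R^d$,*
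$$1-\alpha\le\liminf_n\pi_n(x)\le\limsup_n\pi_n(x)\le1-\alpha+\varepsilon,$$
*and (1.1) holds at $x$ if and only if $2^jx\in E$ modulo $\mathbb Z^d$ for some $j\ge0$.*

In all three corollaries, the wavelet does not depend on the law of the data.

## 5. Concluding remarks

Theorem 4.1 lists every pattern of limiting variances that a regular compactly supported wavelet can produce at finitely many rational points. Its proof gives no useful bound on the size of the support. The support must grow in some cases: if it lies in $[-L,L]^d$ with $L$ an integer, the Cauchy–Schwarz inequality gives $\Phi\ge(2L)^{-d}$. It would be interesting to find the shortest support that realizes a given pattern.

The constant in the bias is not controlled either. A small $c$ in Corollary 4.1 therefore does not imply a gain in minimax risk.

## 6. Mathematical development

Put $Q=[-\frac12,\frac12)^d$, $\Gamma=\{0,\frac12\}^d$ and $w(\xi)=\operatorname{dist}(\xi,\mathbb Z^d)$. A *filter* is a measurable $\mathbb Z^d$-periodic function $H$ with
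$$H(-\xi)=\overline{H(\xi)},\qquad\sum_{\gamma\in\Gamma}|H(\xi+\gamma)|^2=1.\tag{6.1}$$
Null sets of frequencies are ignored. We write
$$\Psi_j(\xi)=\prod_{i=1}^jH(2^{-i}\xi),\qquad\Psi=\lim_j\Psi_j,\qquad Z(t,\xi)=\sum_{k\in\mathbb Z^d}\Psi(\xi+k)\,e(k\cdot t).$$
All our filters are smooth near $0$ with $H(0)=1$, so the limit exists.

**LEMMA 6.1.** *Suppose that*
$$|\Psi_j(\xi)|\le C_0(1+|\xi|)^{-r-d-1}\qquad(j\ge1,\ \xi\in2^jQ).\tag{6.2}$$
*Then $\sum_k|\Psi(\xi+k)|^2=1$, and $\Psi$ is the Fourier transform of a real $C^r$ function with orthonormal translates. Its periodized square is*
$$\Phi_H(t)=\int_Q|Z(t,\xi)|^2\,d\xi.$$
*For two filters satisfying (6.2),*
$$\|\Phi_H-\Phi_{H'}\|_{C^r}\le C(C_0,d,r)\int(1+|\xi|)^r\,|\Psi-\Psi'|\,d\xi.\tag{6.3}$$

*Proof.* Iterating (6.1) gives $\sum_{k:\,\xi+k\in2^jQ}|\Psi_j(\xi+k)|^2=1$, and dominated convergence gives the first assertion. The inverse transform $\phi$ of $\Psi$ is $C^r$ by (6.2). It satisfies $\phi(t-k)=\int_Qe((t-k)\cdot\xi)Z(t,\xi)\,d\xi$, so Parseval's identity gives the formula for $\Phi_H$. The $t$-derivatives of $Z$ of order at most $r$ are bounded in terms of $C_0$, and (6.3) follows from Leibniz's rule. $\square$

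A family of filters $(H_\theta)$, indexed by a compact metric space $\Theta$, is called *tame* if it has the following properties.

**(T.1)** The map $\theta\mapsto H_\theta$ is continuous in $L^\infty$, and $H_\theta=1$ on a fixed neighbourhood of $0$.

**(T.2)** $\operatorname{Re}\sum_{\gamma\in\Gamma}H_\theta(\xi+\gamma)\ge\frac12$.

**(T.3)** All the $H_\theta$ vanish outside a closed periodic set $S$. There is an integer $j_*$ such that every $\eta$ with $w(\eta)\ge\frac14$ satisfies $2^j\eta\notin S$ for some $0\le j\le j_*$.

Let $\xi\in2^jQ$ with $|\xi|>2^{j_*}$. Applying (T.3) to the point $\eta=2^{-i}\xi$ with $\frac14<|\eta|\le\frac12$ shows that $\Psi_j(\xi)=0$. Thus tame families satisfy (6.2) uniformly.

**LEMMA 6.2.** *Let $(H_\theta)$ be tame and let $\delta>0$. There are $\phi_\theta\in\mathcal W_r$ such that $\theta\mapsto\Phi_{\phi_\theta}$ is continuous in $C^r$ and $\|\Phi_{\phi_\theta}-\Phi_{H_\theta}\|_{C^r}\le\delta$ for all $\theta$.*

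*Proof.* All approximations below are uniform in $\theta$, which we often omit. Put $M=2^d$ and $N=r+d+2$.

*Step 1: smoothing.* Let $\chi_h$ be a smooth even probability density supported in $\{|\xi|\le h\}$, and set
$$H^h=\frac{H*\chi_h}{\big(\sum_\gamma|H*\chi_h(\cdot+\gamma)|^2\big)^{1/2}}.$$
By (T.2), the denominator is at least $1/(2\sqrt M)$. So $H^h$ is a smooth filter, continuous in $\theta$ for the $C^N$ norm, and $\operatorname{Re}\sum_\gamma H^h(\cdot+\gamma)>0$.

By compactness, the escape property in (T.3) also holds for a small closed neighbourhood of $S$. Hence (T.1) and (T.3) hold for $H^h$, uniformly in small $h$. The infinite products are then supported in a fixed cube, on which only a fixed finite set of factors can differ from $1$. Since $H^h\to H$ in $L^1(\mathbb T^d)$, (6.3) gives $\Phi_{H^h}\to\Phi_H$ in $C^r$. We fix a small $h$, rename $H^h$ as $H$, and enlarge $S$ accordingly.

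*Step 2: polynomial approximation.* Associate with any periodic function $H$ its polyphase vector $V=(V_\mu)_{\mu\in\{0,1\}^d}$, the periodic vector defined by
$$H(\xi)=M^{-1/2}\sum_\mu e(-\mu\cdot\xi)\,V_\mu(2\xi).$$
If $G$ has polyphase vector $W$, then $\sum_\gamma(\overline HG)(\xi+\gamma)=(V^*W)(2\xi)$. So (6.1) says that $V$ is a Euclidean unit vector with $V(-\xi)=\overline{V(\xi)}$. For our filter, Step 1 also gives $\operatorname{Re}V_0>0$.

Let $\mathcal A$ be the real Banach algebra of continuous maps $\Theta\to C^N(\mathbb T^d;\mathbb C^{M\times M})$ satisfying $U(-\xi)=\overline{U(\xi)}$. Let $\mathcal G$ be the closure of the set of unitary elements that are trigonometric polynomials in $\xi$. It is closed under products.

Call a matrix function *elementary* if it has the form
$$A(\xi)=e(k\cdot\xi)\,uv^{\mathsf T}-e(-k\cdot\xi)\,vu^{\mathsf T},$$
where $k\in\mathbb Z^d$ and $u,v\in\mathbb R^M$ are orthonormal. Then $A^*=-A$ and $A^3=-A$. For real continuous $c=c(\theta)$, it follows that
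$$\exp(cA)=I+(\sin c)A+(1-\cos c)A^2$$
is a unitary trigonometric polynomial.

These matrices $uv^{\mathsf T}$ span the real matrices of trace zero. So the Fejér means of a traceless skew-Hermitian $A\in\mathcal A$ are finite sums $\sum c_i(\theta)A_i$ with $A_i$ elementary. They converge to $A$ in $\mathcal A$. By the Lie product formula, $\exp A\in\mathcal G$.

Put $A'=\mathrm i(\arg V_0)\operatorname{diag}(1,-1,0,\dots,0)$, with $|\arg V_0|<\pi/2$. Write $\exp(-A')V=(|V_0|,y)^{\mathsf T}$, where the Euclidean norm $\|y\|$ is less than $1$, and put
$$A''=\frac{\arcsin\|y\|}{\|y\|}\begin{pmatrix}0&-y^*\\y&0\end{pmatrix}.$$
The scalar factor is analytic in $\|y\|^2$. Both $A'$ and $A''$ are therefore traceless skew-Hermitian elements of $\mathcal A$, and $V$ is the first column of $\exp A'\exp A''\in\mathcal G$. Hence $V$ is approximated in $C^N$, continuously in $\theta$, by first columns $V'$ of unitary trigonometric polynomials.

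*Step 3: restoring the zeros.* Let $W$ be the polyphase vector of a function $G$ with $G(-\xi)=\overline{G(\xi)}$. Define the real vector
$$\mathcal JW=\big((2\pi\mathrm i)^{-|\beta|_1}\partial^\beta G(\gamma)\big)_{\gamma\in\Gamma\setminus\{0\},\ |\beta|_1<N}\in\mathbb R^{n_0},$$
where $|\beta|_1$ is the order of the multi-index. It depends linearly on the derivatives of $W$ at $0$ of order less than $N$. By (T.1) and (6.1), $H$ vanishes near $\Gamma\setminus\{0\}$. Thus $\mathcal JV=0$, and $V$ does not depend on $\theta$ near $0$.

Any vector of $\mathbb R^{n_0}$ equals $\mathcal JW$ for a smooth $G$ supported so close to $\Gamma\setminus\{0\}$ that $\overline HG=0$. Then $V^*W=0$. The matrix $A=WV^*-VW^*$ is traceless and skew-Hermitian, and $AV=W$. By the density used in Step 2, there are elementary $A_1,\dots,A_{n_0}$ for which the vectors $\mathcal J(A_iV)$ form a basis of $\mathbb R^{n_0}$.

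For $V'$ close to $V$, the implicit function theorem now gives small real numbers $c_i$, continuous in $V'$, such that
$$\widetilde V=\exp(c_1A_1)\cdots\exp(c_{n_0}A_{n_0})\,V'\quad\text{satisfies}\quad\mathcal J\widetilde V=0.$$
The corresponding filter $\widetilde H$ is a trigonometric polynomial that vanishes to order $N$ on $\Gamma\setminus\{0\}$. It is continuous in $\theta$ and as close to $H$ in $C^N$ as we wish. The value $\widetilde H(0)$ is real, of modulus $1$ and close to $1$, so it equals $1$.

*Step 4: uniform decay.* For a periodic $C^N$ function $G$ vanishing to order $N$ on $\Gamma\setminus\{0\}$, put
$$L_G(\xi)=|G(\xi)|\,\big(w(\xi)/w(2\xi)\big)^N.$$
Taylor's formula gives $L_G\le C\|G\|_{C^N}$. Also, $L_H\le2^{-N}$ where $w\le\frac14$.

If $\eta,2\eta,\dots,2^{j-1}\eta$ all lie in $S$, then (T.3) gives $w(2^i\eta)<\frac14$ for $i<j-j_*$. Therefore
$$\prod_{i=0}^{j-1}L_H(2^i\eta)\le C\,2^{-Nj}\qquad(j\ge1).$$
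Fix $j_1$ for which the right side is at most $\frac12 2^{-(N-1)j_1}$. Since $|L_{\widetilde H}-L_H|\le C\|\widetilde H-H\|_{C^N}$, the product of length $j_1$ for $\widetilde H$ is at most $2^{-(N-1)j_1}$ once $\widetilde H$ is close to $H$. Splitting longer products into blocks of length $j_1$ gives
$$\Big(\frac{w(\eta)}{w(2^j\eta)}\Big)^N\prod_{i=0}^{j-1}|\widetilde H(2^i\eta)|=\prod_{i=0}^{j-1}L_{\widetilde H}(2^i\eta)\le C\,2^{-(N-1)j}.$$
Take $\eta=2^{-j}\xi$ with $\frac14<|\eta|\le\frac12$, and bound any further factors by $1$. This proves (6.2) for $\widetilde H$, with $C_0$ independent of $\theta$ and of the accuracy of the approximation.

By Lemma 6.1, $\widetilde\Psi=\widehat\phi$ for a real refinable $C^r$ function $\phi$ with orthonormal translates and integral $1$. Its support is compact, because the $\widetilde\Psi_j$ converge boundedly and are transforms of measures supported in a fixed cube. So $\phi$ generates a multiresolution analysis. The vector $\widetilde V$ is the first column of a unitary trigonometric polynomial, whose other columns give compactly supported wavelets in the usual way [10, Chapter 3]. Thus $\phi\in\mathcal W_r$.

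Finally, two $C^1$ filters equal to $1$ at $0$ satisfy
$$|\Psi(\xi)-\Psi'(\xi)|\le\sum_{i\ge1}|H-H'|(2^{-i}\xi)\le C|\xi|\,\|H-H'\|_{C^1}.$$
Together with (6.2) and (6.3), this gives both the approximation and the continuity in $\theta$. $\square$

### A modification of Shannon's filter

Fix integers $p\ge1$ and $D\ge2$. Let $B^+$ be a compact subset of $\{\xi:2^{-p-1}<|\xi|<2^{-p},\ \xi_1>0\}$. Suppose that $B=B^+\cup(-B^+)$ satisfies
$$2^iB\cap(B+k)=\emptyset\qquad(i\ge1,\ k\in\mathbb Z^d,\ |k|\le2^D).\tag{6.4}$$
Then the periodic sets $B_i=2^{-i}(B+\mathbb Z^d)$, $0\le i\le D$, are pairwise disjoint. The set $T=B_1\cup\dots\cup B_D$ is invariant under translation by $\Gamma$.

For $k\in\mathbb Z^d\setminus\{0\}$, let $\nu(k)$ be the largest integer $i$ with $k\in2^i\mathbb Z^d$. A *comb* consists of:

- nonzero frequencies $k_1,\dots,k_J\in\mathbb Z^d$, with $|k_l|\le2^{D-2}$ and distinct values $\nu(k_l)$;
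- complex amplitudes $u_1,\dots,u_J$, with $\sum|u_l|^2\le1/16$.

Put
$$\beta_i=\Big(1-\sum_{l\ge1:\ \nu(k_l)<i}|u_l|^2\Big)^{1/2},\qquad k_0=0,\qquad u_0=\beta_D.$$

The residue classes of $\mathbb Z^d$ modulo $2^i$, $0\le i\le D$, form a tree under inclusion. We give weights to its vertices of depth $i\ge1$ as follows.

- The class $2^i\mathbb Z^d$ has weight $\beta_i/\beta_{i-1}$.
- For $l\ge1$, the class $k_l+2^i\mathbb Z^d$ has weight $u_l/\beta_{i-1}$ if $i=\nu(k_l)+1$, and weight $1$ if $i>\nu(k_l)+1$.
- In each family of $2^d$ siblings that contains none of these classes, one fixed sibling has weight $1$.
- All remaining weights are $0$.

In every family of siblings, the squared moduli of the weights sum to $1$, and their real parts sum to at least $\frac12$. The product of the weights along the branch of $k_l$ is $u_l$, for $0\le l\le J$.

Divide $B^+$ into finitely many measurable pieces and attach a comb to each. For $\xi\in B^+$ and $1\le i\le D$, let $H(2^{-i}(\xi+k))$ be the weight of $k+2^i\mathbb Z^d$. Extend $H$ to all of $T$ by $H(-\eta)=\overline{H(\eta)}$. Outside $T$, let $H$ be Shannon's filter $\mathbb 1\{w\le\frac14\}$. This defines a filter.

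**LEMMA 6.3.** *These filters have the following properties.*

1. *If the amplitudes depend continuously on $\theta$ and all other data are fixed, the family is tame.*
2. *$|Z|\le2^{2dD}$.*
3. *For $\xi\in B^+$, $0\le j<p$ and $0\le l\le J$, we have $\Psi(2^j(\xi+k_l))=u_l$, and*
$$Z(t,2^j\xi)=\overline{Z(t,-2^j\xi)}=\sum_{l=0}^Ju_l\,e(2^jk_l\cdot t).$$

*Proof.* Put $S=T\cup\{w\le\frac14\}$. If $\xi\in B$ and $0\le j<p$, then $2^j\xi\notin T$. Otherwise $2^{i+j}\xi\in B+k$ for some $1\le i\le D$, and then $|k|\le2^{D-1}+\frac12$, contrary to (6.4). Since $\frac14<|2^{p-1}\xi|<\frac12$, we obtain
$$\eta\in B_0\ \Longrightarrow\ 2^{p-1}\eta\notin S.\tag{6.5}$$

(1) If $\eta\in S$ and $w(\eta)>\frac14$, then $\eta\in B_i$ for some $1\le i\le D$, and so $2^{i+p-1}\eta\notin S$. If $w(\eta)=\frac14$, then $w(2\eta)=\frac12$. This proves (T.3) with $j_*=D+p$. The closed set $T$ does not contain $0$, which gives (T.1). Property (T.2) was checked above.

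(2) We first note that, for $j_0\ge1$,
$$2^{-j}\xi\in S\ \text{ for all }j\ge1,\quad 2^{-j_0}\xi\in B_0\quad\Longrightarrow\quad2^{j_0-p-1}<w(\xi)<2^{j_0-p}.\tag{6.6}$$
Indeed, (6.5) forces $j_0\le p-1$, and $\xi$ is then congruent to a point of $2^{j_0}B\subset Q$.

Fix $\xi$ and suppose that $\Psi(\xi+k)\ne0$. If $j>D$ and $2^{-j}(\xi+k)\in T$, then $2^{-j_0}(\xi+k)\in B_0$ for some $j_0\in[j-D,j-1]$. By (6.6), $j_0$ is determined by $w(\xi)$. Hence $2^{-j}(\xi+k)\notin T$ except for $j$ in a set of at most $2D$ indices, which does not depend on $k$.

At every other index, $H$ is Shannon's filter on the whole family of siblings, so $k$ modulo $2^{j-1}$ determines $k$ modulo $2^j$. At most $2^{2dD}$ values of $k$ are therefore possible, and $|\Psi|\le1$.

(3) The points $2^{-i}(\xi+k_l)$ lie in $T$ for $1\le i\le D$, and have norm less than $\frac14$ for $i>D$. Since $w(\xi)<2^{-p}$, (6.6) shows that none of them lies in $B_0$. So those with $i>D$ lie outside $T$, and $H$ equals $1$ at them. This gives $\Psi(\xi+k_l)=u_l$.

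We also have $H(2^i\xi)=1$ for $0\le i\le p-2$, whence $\Psi(2^j(\xi+k_l))=u_l$ for $j<p$. Since $\sum_{l=0}^J|u_l|^2=1$, Lemma 6.1 shows that all other terms of $Z(t,2^j\xi)$ vanish. $\square$

### Proof of Theorem 4.1

*Necessity.* We show that $\Phi(t)<2^d\Phi(2t)$ for every $t\in\mathbb R^d$. The function $K(t,\cdot)$ is the orthogonal projection of $2^dK(2t,2\,\cdot)\in V_1$ onto the space $V_0$ of (W.2). Their squared norms are $\Phi(t)$ and $2^d\Phi(2t)$, which gives the weak inequality.

Write $\phi=\sum_kh_k\phi(2\cdot-k)$, a finite sum. In the case of equality the two kernels coincide. Comparing their coefficients in $V_1$ gives the identity of Laurent polynomials
$$2^d\sum_k\phi(2t-k)z^k=\Big(\sum_kh_kz^k\Big)\Big(\sum_k\phi(t-k)z^{2k}\Big).\tag{6.7}$$

Let $[l_-,l_+]$ be the smallest interval containing the first coordinates of all $k$ with $h_k\neq0$. The refinement equation places the support of $\phi$ in $\{l_-\le x_1\le l_+\}$. By continuity, $\phi$ vanishes on the boundary of this strip. So the exponents of $z_1$ on the left of (6.7) span a length less than $l_+-l_-$.

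The last factor in (6.7) is nonzero, since its coefficients sum to $1$. The exponents of $z_1$ on the right therefore span a length at least $l_+-l_-$. This is a contradiction.

*Sufficiency.* Choose an odd $q$ with $E\subset G=q^{-1}\mathbb Z^d/\mathbb Z^d$. Doubling permutes $G$; let $\iota$ be its inverse. Extend $a$ by $1$ on $G\setminus E$, which preserves (4.1). Choose $\delta\in(0,\varepsilon)$ so small that every element of
$$\Theta=\{\theta\in\mathbb R^G:\ \max_G|\theta-a|\le\delta\}$$
satisfies (4.1). For $\theta\in\Theta$, define
$$y_\theta(t)=\Big(\frac{\theta(t)-2^{-d}\theta(\iota t)}{1-2^{-d}}\Big)^{1/2}.$$
A telescoping sum gives
$$(1-2^{-d})\sum_{i\ge0}2^{-di}\,y_\theta(\iota^it)^2=\theta(t).\tag{6.8}$$

Let $J$ be a large multiple of $q^d$. By the Chinese remainder theorem, choose $k_1,\dots,k_J$ with $\nu(k_l)=l-1$, in such a way that every residue class modulo $q$ occurs equally often. Put
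$$u_l=\frac1J\sum_{t\in G}(y_\theta(t)-1)\,e(-k_l\cdot t)\qquad(1\le l\le J).$$
Then $\sum_{l\ge1}|u_l|^2=O(1/J)$ uniformly in $\theta$. For large $J$ these data form a comb, once $D$ is chosen with $|k_l|\le2^{D-2}$.

Let $R_\theta(t)=\sum_{l=0}^Ju_le(k_l\cdot t)$. Fourier inversion on $G$ and the Cauchy–Schwarz inequality give
$$R_\theta=y_\theta+u_0-1=y_\theta+O(1/J)\ \text{ on }G,\qquad\big\||R_\theta|^2-1\big\|_{L^1}\le2\|R_\theta-1\|_{L^2}=O(J^{-1/2}).\tag{6.9}$$

With $J$ and $D$ fixed, let $p\to\infty$ through integers such that $2^{p-1}\equiv1\pmod q$. From the annulus $\Omega_p=\{2^{-p-1}<|\xi|<2^{-p}\}$, remove the cubes
$$2^{-i}\big(k+[-2^{-p},2^{-p}]^d\big),\qquad i\ge1,\quad 0<|k|\le2^D.$$
Only those with $i\ge p-1$ can meet $\Omega_p$, so the volume removed is $O(2^{-2dp})$. The volume of $\Omega_p$ is $(1-2^{-d})2^{-d(p-1)}$.

By inner regularity, the remainder contains a set $B=B^+\cup(-B^+)$ of the required form whose volume is $1-o(1)$ times that of $\Omega_p$. Condition (6.4) holds for $k\ne0$ by construction, and for $k=0$ because $B\subset\Omega_p$.

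Attach the comb to all of $B^+$. This gives a tame family $(H_\theta)$. The disjoint sets $2^jB$, $0\le j<p$, fill $Q$ up to volume $o(1)$. The bound in Lemma 6.3(2) does not depend on $p$. By Lemmas 6.1 and 6.3, therefore,
$$\Phi_{H_\theta}(t)=(1-2^{-d})\sum_{i=0}^{p-1}2^{-di}\,\big|R_\theta(2^{p-1-i}t)\big|^2+o(1),$$
uniformly in $t\in\mathbb T^d$ and $\theta\in\Theta$.

On $G$ we have $2^{p-1-i}t=\iota^it$. By (6.8) and (6.9), taking first $J$ and then $p$ large gives
$$\max_G|\Phi_{H_\theta}-\theta|\le\delta/2,\qquad\|\Phi_{H_\theta}-1\|_{L^1}\le\delta/2.$$
Apply Lemma 6.2 with accuracy $\delta/2$. The continuous map
$$\theta\longmapsto a+\theta-\Phi_{\phi_\theta}|_G$$
sends the cube $\Theta$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi_{\phi_\theta}=a$ on $G$. Moreover $\|\Phi_{\phi_\theta}-1\|_{L^1}\le\delta<\varepsilon$. $\square$

### Proof of Theorem 4.2

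For a large integer $D$, let $\mathcal K$ be the set of $k\in\mathbb Z^d$ with $0<|k|\le2^{D-2}$ whose first nonzero coordinate is positive. Let $\mathcal P$ be the space of functions $\operatorname{Re}\sum_{k\in\mathcal K}z_ke(k\cdot t)$ with complex $z_k$.

Smooth functions of mean zero realize all values of the derivatives of order at most $r$ on $F$. By density, so does $\mathcal P$ when $D$ is large. Fix such a $D$ with $P\in\mathcal P$. There is then a bounded linear map $\Pi:C^r(\mathbb T^d)\to\mathcal P$ that preserves these derivatives on $F$.

Take $p=1$. Choose $\xi^*$ with $\frac14<|\xi^*|<\frac12$ and with $\xi_1^*$ positive and irrational. Let $B^+$ be a union of disjoint closed cubes $B^{(k)}$, $k\in\mathcal K$, of equal volume $\lambda$, all close to $\xi^*$. Only finitely many $i$ are relevant in (6.4), and $(2^i\pm1)\xi_1^*\notin\mathbb Z$. So (6.4) holds if the cubes are close enough to $\xi^*$. Attach to $B^{(k)}$ the comb with the single frequency $k$ and an amplitude $u^{(k)}$ with $|u^{(k)}|\le\frac14$.

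We compute $\Phi_H$ exactly. Let $\xi\in Q$, and suppose that $\Psi(\xi+l)\Psi(\xi+l')\ne0$ with $l\ne l'$. Put $j=\nu(l-l')$. Then $H$ is nonzero at the two distinct siblings $2^{-j-1}(\xi+l)$ and $2^{-j-1}(\xi+l')$. By construction, this requires
$$2^{-j}(\xi+l)\in\pm2^{-\nu(k)}B^{(k)}+\mathbb Z^d\quad\text{for some }k\in\mathcal K.$$
By (6.5), $H$ vanishes on $B_0$, so $j\le\nu(k)$. Hence $\xi\in\pm2^{-i}B^{(k)}$ for some $0\le i\le\nu(k)$. For every other $\xi\in Q$, the sum defining $Z$ has just one nonzero term, and $|Z|=1$.

The first $\nu(k)$ weights on the branches of $0$ and $k$ equal $1$. For $\xi\in2^{-i}B^{(k)}$ with $i\le\nu(k)$, Lemma 6.3(3) therefore gives
$$Z(t,\xi)=(1-|u^{(k)}|^2)^{1/2}+u^{(k)}e(2^{-i}k\cdot t).$$
With $z_k=u^{(k)}(1-|u^{(k)}|^2)^{1/2}$, it follows that
$$\Phi_H(t)=1+4\lambda\operatorname{Re}\sum_{k\in\mathcal K}z_k\sum_{i=0}^{\nu(k)}2^{-di}\,e(2^{-i}k\cdot t).$$

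The map $(z_k)\mapsto\Phi_H-1$ is triangular with nonzero diagonal, so it is an isomorphism onto $\mathcal P$. Also, $u^{(k)}$ is a continuous function of $z_k$ near $0$. Let $\Theta$ be the closed unit ball about $P$ in $\mathcal P$. For every small $\rho>0$, we obtain a tame family with $\Phi_{H_\theta}=1+\rho\theta$ for $\theta\in\Theta$.

Lemma 6.2 gives $\Phi_{\phi_\theta}=1+\rho(\theta+\Delta_\theta)$, where $\Delta_\theta$ is continuous in $\theta$ and as small as we wish in $C^r$. The map $\theta\mapsto P-\Pi\Delta_\theta$ then sends $\Theta$ into itself and has a fixed point. At that point, the first assertion holds with $\Delta=\Delta_\theta-\Pi\Delta_\theta$.

For the last assertion we may assume $r\ge2$. Take $P=\int R-R$, where
$$R(t)=\prod_{t'\in F}\sum_{i=1}^d\sin^2\pi(t_i-t_i')\ \ge\ c\operatorname{dist}(t,F)^2.$$
Taylor's formula gives $|\Delta(t)|\le C\|\Delta\|_{C^2}\operatorname{dist}(t,F)^2$. So $|\Delta|\le R/2$ when $\|\Delta\|_{C^2}$ is small, and $P+\Delta$ attains its maximum exactly on $F$. Finally, take $\rho$ small. $\square$

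### Proofs of Corollaries 4.1–4.3

The doubling orbits of finitely many rational points eventually lie in $G=q^{-1}\mathbb Z^d/\mathbb Z^d$, for some odd $q$. Corollary 4.1 follows from Proposition 4.1 and Theorem 4.1 with $a=c$ on $G$.

For Corollary 4.2, take $a(0)=\Lambda^{-1}(\pi_0)$ and $a=1$ on $G\setminus\{0\}$. The orbits of the given points end in $G\setminus\{0\}$, so (4.2) gives the first assertion. If $\|\Phi-1\|_{L^1}$ is small, the set
$$\{t:\ |\Lambda(\Phi(0)/\Phi(t))-\pi_0|\le\varepsilon/2\}$$
has measure at least $1-\varepsilon$. Birkhoff's theorem for the doubling map and (4.2) give the second assertion.

For Corollary 4.3, use Theorem 4.2 to make $\Phi$ uniformly close to $1$ and maximal exactly on $E$. The coverage bounds follow from (4.2). Furthermore, $\Phi(2^jx)\to\Phi(0)$ if and only if $\operatorname{dist}(2^jx,E)\to0$. A sufficiently small distance to the finite invariant set $E$ doubles at the next step. So this convergence holds exactly when $2^jx\in E$ for some $j$. $\square$

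## 7. Appendix

### Proof of Proposition 4.1

We use the telescoping form of Lindeberg's method; see Rio [13] and Neumann [11]. Let $\chi$ have bounded variation, and put $U_i=\chi(Y_i)\kappa(X_i)$ and $\varsigma=\sqrt{nb}$. The function $\kappa$ is uniformly bounded and is supported within distance $C2^{-\tau}$ of $x$. Hence
$$|U_i|\le C,\qquad\mathbb E|U_i|\le Cb,\qquad\mathbb E|U_iU_j|\le Cb^2\quad(i\ne j).\tag{7.1}$$

Since $r\ge d$, for $l=1,2$ we have
$$\kappa(u)^l=(-1)^d\int\mathbb 1\{u\le t\}\,\partial_1\cdots\partial_d(\kappa^l)(t)\,dt.$$
By scaling, the $L^1$ norm of this mixed derivative is bounded independently of $n$. Likewise, $\chi^l$ is a finite signed mixture of indicators of open or closed lower half-lines and of $\mathbb R$. The bound defining $\widetilde\alpha$ extends to these sets by passing to limits. So every bounded $\mathscr F_0$-measurable $\zeta$ satisfies
$$|\operatorname{Cov}(\zeta,U_k^l)|\le C\|\zeta\|_\infty\,\widetilde\alpha(k)\qquad(l=1,2).\tag{7.2}$$
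Here covariances of complex variables are taken bilinearly.

Fix $y\in\mathbb R$. Put $R_i=\exp(\mathrm iyU_i/\varsigma)$, $D_i=R_1\cdots R_i$ and $D_0=1$. Then
$$|\mathbb ED_n-(\mathbb ER_1)^n|\le\sum_{i=1}^n|\operatorname{Cov}(D_{i-1},R_i)|.$$
Write $R_i=1+W_i+O(|U_i|/\varsigma^3)$, where $W_i=\mathrm iyU_i/\varsigma-y^2U_i^2/(2\varsigma^2)$. We have $|D_j-D_{j-1}|\le C|U_j|/\varsigma$. By (7.1) and (7.2),
$$|\operatorname{Cov}(D_{i-k}-D_{i-k-1},W_i)|\le C\varsigma^{-2}\min(b^2,\widetilde\alpha(k))\qquad(1\le k<i).$$
Summing over $k$ and $i$ gives
$$|\mathbb ED_n-(\mathbb ER_1)^n|\le\frac C\varsigma+C\sum_{k\ge1}\min\big(b,\ \widetilde\alpha(k)/b\big).$$
Each term of the series is at most $\widetilde\alpha(k)^{1/2}$, so the right side tends to $0$ by dominated convergence.

Lindeberg's theorem for independent variables now shows that $\varsigma^{-1}\sum_i(U_i-\mathbb EU_i)$ converges to $\mathscr N(0,v)$ along every subsequence on which $\mathbb EU_1^2/b\to v$. In particular, $(nb)^{-1}\sum_i(U_i-\mathbb EU_i)\to0$ in probability. For $\chi=1,\varphi,\varphi^2$, continuity gives $\mathbb EU_1/b\to f(x)\,m(\chi,x)$. This proves the consistency statements.

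Finally, take $\chi=\varphi-m(\varphi,x)$. Continuity and polynomial reproduction give, respectively,
$$\mathbb EU_1^2/b=f(x)\,\sigma_\varphi^2(x)\,\Phi(2^\tau x)+o(1),\qquad\mathbb EU_1/b=O(2^{-s\tau}).$$
By (A.5), $n\,\mathbb EU_1/\varsigma\to0$. We also have
$$\varsigma\,\big(\widehat m_n(\varphi,x)-m(\varphi,x)\big)=\frac{\varsigma^{-1}\sum_iU_i}{\widehat f_n(x)}.$$
Since $\Phi$ is bounded above and away from zero, the result follows from Slutsky's theorem along subsequences on which $\Phi(2^\tau x)$ converges. $\square$
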